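# Bandwidth Selection for Local Polynomial Regression with Correlated Errors: When the Search Needs No Lower Limit

Claude

*Autonomous unpublished manuscript*

## Summary

Under correlated errors, a bandwidth can be selected by minimizing the residual sum of squares of a local polynomial fit whose kernel vanishes at the origin. Existing theory for random designs restricts the search to bandwidths of the correct order, and so excludes the small ones at which correlation does its damage. We determine when the lower limit can be dropped. We assume a positive continuous design density on a convex body in $\mathbb R^d$, a smooth regression function with nonvanishing leading bias, and an odd degree $p$. The errors are Gaussian, with an integrable stationary correlation whose range is a multiple of the typical spacing.

For kernels $\|u\|^a\exp(-\|u\|^b)$ with $a\ge1$ and $d\ge2$, the selector is asymptotically optimal for every such multiple if and only if $b>d$. For $d=1$ this holds if and only if $b>1$ and the errors pass a spectral test of roughness. The test reads $2\nu<p$ for Matérn errors of smoothness $\nu$, and any nugget passes it. In all remaining cases a long enough range makes the estimator inconsistent. Smooth compactly supported kernels always succeed. The protection comes from the infinite variance of local polynomials, usually regarded as a defect.

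*Some key words:* Correlated errors; Cross-validation; Infinite variance; Local polynomial regression; Random design.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $\Omega\subset\mathbb R^d$, and suppose that

$$Y_i=m(X_i)+e_i,\qquad e_i=\sigma\{Z(n^{1/d}X_i/\vartheta)+\tau^{1/2}\zeta_i\}. \tag{1}$$

Here $Z$ is a stationary field with covariance function $\rho$, the $\zeta_i$ are independent noise, and $\rho(0)+\tau=1$. The parameter $\vartheta>0$ is the range of the correlation in units of the spacing $n^{-1/d}$, and $\tau$ is the nugget.

Positive correlation leads cross-validation to undersmooth, because close neighbours predict an observation's error (Hart, 1991; Chu & Marron, 1991). Kim et al. (2009) and De Brabanter et al. (2011) countered this with kernels satisfying $K(0)=0$. De Brabanter et al. (2018) carried the idea to random designs and local polynomials. They minimize the residual sum of squares with such a kernel and rescale the minimizer for use with a Gaussian kernel. Liu & Kong (2025) treated longer ranges with annular kernels.

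The last two papers minimize over an interval whose endpoints are constant multiples of the optimal rate. With independent errors much wider intervals are known to be harmless (Härdle & Marron, 1985). With correlated errors this is doubtful. At a bandwidth comparable to the spacing, the hole in the kernel no longer covers the correlated neighbours. One therefore expects a second, deeper minimum there.

A separate literature concerns the instability of local polynomials in random designs. Seifert & Gasser (1996) showed that their unconditional variance is infinite for compactly supported kernels and is better behaved for Gaussian ones. Ridging and shrinkage towards an infinitely supported kernel estimator are standard remedies (Seifert & Gasser, 1996; Cheng et al., 1997).

This article asks whether the instability can remove the second minimum. Under the assumptions of Section 2, we give a necessary and sufficient condition for it to do so at every range $\vartheta$. The condition involves the tail of the kernel, which plays no role in the usual first-order theory. It separates the three kernels displayed by De Brabanter et al. (2018): the first always succeeds, the third fails at long ranges, and the recommended one depends on the roughness of the errors. We are not aware of an earlier result of this kind.

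## 2. The smoother and the assumptions

Let $\phi(u)$ be the vector of the $D$ monomials of degree at most $p$. Put $N=nh^d$ and $u_{ij}=(X_j-X_i)/h$. The local polynomial fit with kernel $K$ is $\hat m(X_i)=\sum_jW_{ij}Y_j$, where

$$W_{ij}=N^{-1}\phi(0)^TS_i^{-1}\phi(u_{ij})K(u_{ij}),\qquad S_i=N^{-1}\sum_jK(u_{ij})\phi(u_{ij})\phi(u_{ij})^T .$$

Write $\tilde m$ for the fit with the Gaussian kernel $L$, which is the final estimator. Define

$$\mathrm{RSS}(h)=\frac1n\sum_i\{Y_i-\hat m(X_i)\}^2,\qquad \mathrm{ASE}(h)=\frac1n\sum_i\{\tilde m(X_i)-m(X_i)\}^2 ,$$

with $\mathrm{RSS}(h)=\infty$ if some $S_i$ is singular. Let $r=p+1$, and let $\nabla^r$ denote the power $r/2$ of the Laplacian.

*Assumption 1.* The set $\Omega$ is compact and convex with nonempty interior, and $f$ is continuous and positive on $\Omega$.

*Assumption 2.* The degree $p$ is odd, $m$ has $r$ continuous derivatives near $\Omega$, and $\nabla^rm$ is not identically zero on $\Omega$.

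*Assumption 3.* The design, $Z$ and the $\zeta_i$ are independent, and the $\zeta_i$ are standard normal. The field $Z$ is centred and Gaussian, $\rho$ is continuous and integrable, $\sigma>0$ and $0\le\tau<1$.

*Assumption 4.* The kernel $K$ is nonnegative and radial, with $K(0)=0$. Either $K(u)\propto\|u\|^a\exp(-\|u\|^b)$ with $a\ge1$ and $b>0$, or $K$ is continuously differentiable, compactly supported and positive on a punctured neighbourhood of the origin.

*Assumption 5.* The upper limit $\bar h_n$ of the search satisfies $\bar h_n\to0$ and $n^{1/(2r+d)}\bar h_n\to\infty$.

By Assumption 3, $\rho(t)=\int e^{i\omega^Tt}g(\omega)\,d\omega$ for a continuous spectral density $g$. Put $\rho_c=\vartheta^d\int\rho\ge0$. With the equivalent kernel $K^\star(u)=\phi(0)^T(\int K\phi\phi^T)^{-1}\phi(u)K(u)$, the usual approximation to the risk is

$$\Psi_K(h)=\frac{h^{2r}}{r!^2}\Big(\int u_1^rK^\star\Big)^2\int(\nabla^rm)^2f+\frac{\sigma^2\{\mu(\Omega)+\rho_c\}}{nh^d}\int K^{\star2},$$

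where $\mu$ is Lebesgue measure. The moment $\int u_1^rK^\star$ is nonzero. Indeed $K^\star/K$ is a polynomial in $\|u\|^2$, and the moment is a nonzero multiple of the value at zero of an orthogonal polynomial for a measure on $(0,\infty)$.

Let $h_K$ minimize $\Psi_K$. The ratio $h_L/h_K$ depends only on the two kernels, $p$ and $d$. Let $\hat h_{\rm RSS}$ minimize RSS over all $0<h\le\bar h_n$, to within $1/n$. The factor rule of De Brabanter et al. (2018) then gives $\hat h=(h_L/h_K)\hat h_{\rm RSS}$.

## 3. Main results

The behaviour of $\hat h$ is decided by the following condition.

*Condition T.* One of the following holds:

(a) $K$ has compact support;

(b) $d\ge2$ and $b>d$;

(c) $d=1$, $b>1$, and either $\tau>0$ or

$$\int_1^\infty\omega^p\exp\{-c(\log\omega)^{1/b}\}\,g(\omega)\,d\omega=\infty\quad\text{for every }c>0. \tag{2}$$

We first show that no false minimum arises once $nh^d$ diverges, however slowly. Theorem 2 of De Brabanter et al. (2018) cannot be used for this, even on their interval, since its additional integrability condition forces $\rho_c=0$. Theorems 1 and 2 are proved in the Supplementary Material below.

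**Theorem 1.** *Let Assumptions 1–5 hold, let $N_n\to\infty$, and put $\mathcal H_n=\{h\le\bar h_n:nh^d\ge N_n\}$. Uniformly on $\mathcal H_n$,*

$$\mathrm{RSS}(h)-\frac1n\sum_ie_i^2\ge\{1+o_p(1)\}\Psi_K(h),\qquad \mathrm{ASE}(h)\ge\{1+o_p(1)\}\Psi_L(h).$$

*Both relations are equalities on the part of $\mathcal H_n$ where $nh^d\ge\log^2n$.*

The next result covers the remaining bandwidths.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(i) Under Condition T, $\inf_{nh^d\le N_0}\mathrm{RSS}(h)\to\infty$ in probability for every $\vartheta$ and $N_0$.*

*(ii) If Condition T fails, there are $N$ and $\vartheta_0$ such that, for each $\vartheta>\vartheta_0$, $\mathrm{RSS}\{(N/n)^{1/d}\}$ converges in probability to a constant smaller than $\sigma^2$.*

*(iii) In either case, $\inf_{nh^d\le N_0}\mathrm{ASE}(h)$ is bounded away from zero in probability for every $\vartheta$ and $N_0$.*

Together these give our main result.

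**Theorem 3.** *Let Assumptions 1–5 hold. Under Condition T, for every $\vartheta>0$,*

$$\frac{\hat h}{h_L}\to1,\qquad \frac{\mathrm{ASE}(\hat h)}{\inf_{0<h\le\bar h_n}\mathrm{ASE}(h)}\to1$$

*in probability. If Condition T fails, then for every sufficiently large $\vartheta$ we have $\hat h=O_p(n^{-1/d})$, and $\mathrm{ASE}(\hat h)$ is bounded away from zero in probability.*

*Proof.* We have $n^{-1}\sum e_i^2\to\sigma^2$ in probability by the first bound in (S4) below. Hence $\mathrm{RSS}(h_K)\to\sigma^2$ by Theorem 1.

Suppose Condition T holds. By Theorem 2(i), Theorem 2(iii) and a diagonal argument, some $N_n\to\infty$ with $N_n\le\log^2n$ has the following property. With probability tending to one, $\mathrm{RSS}(h)>2\sigma^2$ and $\mathrm{ASE}(h)>1/\log n$ whenever $nh^d\le N_n$. Thus $\hat h_{\rm RSS}\in\mathcal H_n$ with probability tending to one.

Theorem 1 now gives $\Psi_K(\hat h_{\rm RSS})\le\{1+o_p(1)\}\Psi_K(h_K)$, so $\hat h_{\rm RSS}/h_K\to1$ and $\hat h/h_L\to1$. It also shows that $\mathrm{ASE}(\hat h)$ and the infimum of ASE both equal $\{1+o_p(1)\}\Psi_L(h_L)$.

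Suppose Condition T fails and $\vartheta>\vartheta_0$. For every $N_n\to\infty$, Theorem 1 gives $\inf_{\mathcal H_n}\mathrm{RSS}\ge\sigma^2+o_p(1)$. By Theorem 2(ii), $\Pr(n\hat h_{\rm RSS}^d\ge N_n)\to0$. Since $N_n$ is arbitrary, $n\hat h^d=O_p(1)$, and Theorem 2(iii) applies. $\square$

## 4. Choice of kernel and degree

Take $d=1$ and $b>1$. If $g(\omega)\asymp\omega^{-1-2\nu}$ at infinity, as in the Matérn family, then (2) holds exactly when $2\nu<p$. The table shows when Condition T holds for the kernels and correlation models of De Brabanter et al. (2018).

| Errors | $(4u^2-1)^2u^4$ on $[-\frac12,\frac12]$ | $u^2e^{-u^2}$ | $\lvert u\rvert e^{-\lvert u\rvert}$ |
|---|---|---|---|
| Any, with a nugget | every odd $p$ | every odd $p$ | never |
| Exponential, $\nu=1/2$ | every odd $p$ | $p\ge3$ | never |
| Second-order autoregression, $\nu=3/2$ | every odd $p$ | $p\ge5$ | never |
| Rational quadratic | every odd $p$ | never | never |

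The main example of that paper is local linear fitting with $u^2e^{-u^2}$ and exponential correlation. It lies exactly on the boundary, on the failing side. A local cubic fit, or a nugget of any size, moves it to the other side. For $d\ge2$ their proposal $\|u\|^2\exp(-\|u\|^2)$ violates Condition T, whereas $\|u\|^2\exp(-\|u\|^{d+1})$ satisfies it.

The thresholds have an informal explanation. On the line, $p+1$ neighbours fall within $\delta$ spacings of each other with probability about $\delta^p$. For $\nu<p$, extrapolating from them has variance about $\delta^{2\nu-2p}$. For $d\ge2$ the neighbours need not be close together. It suffices that they lie near an algebraic hypersurface of degree $p$, so the smoothness of $Z$ is irrelevant.

In both cases more distant points stabilize the fit, unless a ball of radius about $\{\log(1/\delta)\}^{1/b}$ is otherwise empty. The probability of that event is $\delta^{o(1)}$ exactly when $b>d$.

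## 5. Discussion

The mechanism needs a random design and $p\ge1$. With $p=0$, or on a grid, the weights are bounded at the critical scale. It also needs the fit to be computed as defined, since a ridge or other numerical safeguard suppresses the large residuals on which it relies.

Those residuals are rare, and we make no claim about the sample size at which they take effect. A user who does not wish to rely on them can impose $nh^d\ge N_n$ for any slowly diverging $N_n$. The proof of Theorem 3 shows that this restores optimality for every kernel in Assumption 4.

We have not treated non-Gaussian errors or bandwidth matrices. When Condition T fails, Theorem 3 leaves short ranges $\vartheta$ open.

---

# Supplementary Material

Positive constants $c,C$ may change from line to line and never depend on $n$, $h$ or the index of a point. We extend $f$ by zero outside $\Omega$. Shrinking an interior ball of $\Omega$ towards $x$ shows that, for $x\in\Omega$ and $0<s\le1$,

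$$\Omega\cap\{y:cs\le\|y-x\|\le s\}\ \text{ contains a ball of radius }cs. \tag{S1}$$

## 1. Proof of Theorem 1

The argument applies to both $K$ and $L$, except where $K(0)=0$ is invoked. Let $G(u)=(1+\|u\|)^{-d-1}$ and $G_{ij}=G(u_{ij})$. Let $B_i=\sum_jW_{ij}m(X_j)-m(X_i)$ be the conditional bias.

Divide the bandwidths into blocks $[2^{-k-1},2^{-k}]$. Call $i$ *stable* in a block if $S_i\succeq c_0I$ and $\sum_jG_{ij}\le C_0N$ throughout that block.

**Lemma A.** *For suitable $c_0,C_0$, an index is unstable in a block with probability at most $Ce^{-cN}$. Moreover, all but $o_p(n)$ indices, which we call regular, are stable in every block meeting $\mathcal H_n$ and satisfy*

$$NW_{ij}=\frac{K^\star(u_{ij})}{f(X_j)}+o(1)G_{ij},\qquad \frac1N\sum_jK^\star(u_{ij})^2=f(X_i)\int K^{\star2}+o(1),$$

$$B_i=h^r\Big\{\frac{\nabla^rm(X_i)}{r!}\int u_1^rK^\star+o(1)\Big\},$$

*uniformly in regular $i$, in all $j$ and in $h\in\mathcal H_n$.*

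*Proof.* Let $\psi$ be $G$, $K^{\star2}$, or $K$ times a monomial of degree at most $2p+1$. Then $|\psi(u)|+\|u\|\|\nabla\psi(u)\|\le CG(u)$. Given $X_i$, Bernstein's inequality yields

$$\Big|N^{-1}\sum_j\psi(u_{ij})-\int\psi(u)f(X_i+hu)\,du\Big|\le\epsilon$$

outside an event of probability $C_\epsilon e^{-c_\epsilon N}$. Once $\sum_jG_{ij}\le CN$ at one point of a block, both terms have bounded derivatives in $\log h$ on the block. A finite grid therefore makes the bound uniform on the block. By (S1), $\int K(u)\phi(u)\phi(u)^Tf(X_i+hu)\,du\succeq cI$, and the first claim follows.

The failure probabilities, summed over the blocks meeting $\mathcal H_n$, tend to zero for each $\epsilon$, and hence for some $\epsilon_n\to0$. Call $i$ regular if none of these failures occurs and $X_i$ is at least $\bar h_n^{1/2}$ from $\partial\Omega$. For such $i$ the integral above is $f(X_i)\int\psi+o(1)$.

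The three expansions now follow from uniform continuity of $f$ and $\partial^\gamma m$, $|\gamma|=r$, the rapid decay of $K$, and Taylor's theorem. For the last one we use $\int(u^T\xi)^rK^\star(u)\,du=\|\xi\|^r\int u_1^rK^\star$, which holds because $K^\star$ is radial. $\square$

*Proof of Theorem 1.* Put $d_{jk}=\min\{1,(n/N_n)^{1/d}\|X_j-X_k\|\}$. For stable $i$ and $h\in\mathcal H_n$,

$$|W_{ij}|(1+\|u_{ij}\|)^r\le CG_{ij}/N,\qquad |W_{ij}-W_{ik}|\le Cd_{jk}/N,\qquad |B_i|\le Ch^r. \tag{S2}$$

A cube of side $h$ that contains a stable point contains at most $CN$ points. Summing over cubes gives, for every $j$,

$$\sum_{i\ \rm stable}G_{ij}\le CN. \tag{S3}$$

Replace the unstable rows of $W$ and entries of $B$ by zero. Then (S2) and (S3) give $\|W\|\le C$ and $\|W\|_F^2\le Cn/N$.

Let $R$ be the correlation matrix of the errors given the design, with row sums $R_{j+}$. We have

$$\begin{gathered}\Pr(\|R\|\le C\log n)\to1,\qquad \frac1n\sum_jR_{j+}^2=O_p(1),\\ \frac1n\sum_{j,k}d_{jk}|R_{jk}|=o_p(1),\qquad \frac1n\sum_j\frac{R_{j+}}{f(X_j)}=\mu(\Omega)+\rho_c+o_p(1).\end{gathered} \tag{S4}$$

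Given $X_j$, the terms $|R_{jk}|$ are independent, at most one, and have bounded total mean. This gives the first two statements, using Bernstein's inequality for the first. The third quantity has mean at most $C\int\min(1,\|t\|N_n^{-1/d})|\rho(t/\vartheta)|\,dt\to0$. In the fourth, the diagonal part tends to $\mu(\Omega)$. The off-diagonal part has mean tending to $\rho_c$ and variance $O(1/n)$.

The stable indices contribute

$$Q=\|B+We\|^2-2e^T(B+We)$$

to $n\,\mathrm{RSS}(h)-\sum e_i^2$. The conditional mean of $Q$ is $\|B\|^2+\sigma^2\operatorname{tr}(WRW^T)-2\sigma^2\operatorname{tr}(WR)$. We evaluate these terms in turn, uniformly on $\mathcal H_n$.

By Lemma A and (S2), $\|B\|^2/n$ is $1+o_p(1)$ times the first term of $\Psi_K$. Since $K(0)=0$, we have $W_{ii}=0$ and so $|W_{ij}|\le Cd_{ij}/N$. By (S4), $\operatorname{tr}(WR)=o_p(n/N)$.

In $\operatorname{tr}(WRW^T)=\sum_{i,j,k}W_{ij}W_{ik}R_{jk}$, replace $W_{ik}$ by $W_{ij}$. By (S2)–(S4) the error is $o_p(n/N)$. What remains is $\sum_jR_{j+}v_j$, where $v_j=\sum_iW_{ij}^2\le C/N$. For regular $j$, Lemma A gives

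$$Nv_j=\frac{\int K^{\star2}}{f(X_j)}+o(1)+O\Big(N^{-1}\sum_{i\ \rm not\ regular}G_{ij}\Big).$$

By (S3), the last term summed over regular $j$ is $o_p(n)$. Hence $n^{-1}\sum_j\{Nv_j-\int K^{\star2}/f(X_j)\}^2=o_p(1)$. The Cauchy–Schwarz inequality and (S4) give

$$\operatorname{tr}(WRW^T)=\frac nN\Big[\{\mu(\Omega)+\rho_c\}\int K^{\star2}+o_p(1)\Big].$$

For a standard normal vector $z$ and $t\ge1$, the Hanson–Wright inequality gives $\Pr(|z^TAz-\operatorname{tr}A|>Ct\|A\|_F)\le2e^{-t}$ (Rudelson & Vershynin, 2013). Within a block, the entries of $W$ and $B$ have derivatives in $h$ bounded by a power of $n$. Apply this inequality and the normal tail bound on a grid of polynomial size. With probability tending to one, $Q$ is everywhere within

$$(\log n)^C\{\|B\|+(n/N)^{1/2}\}$$

of its conditional mean. This is $o\{n\Psi_K(h)\}$, because $n\Psi_K(h)\ge cn^{d/(2r+d)}$. So $Q=\{1+o_p(1)\}n\Psi_K(h)$. The same argument, without the cross term, gives $\|B+We\|^2=\{1+o_p(1)\}n\Psi_L(h)$ for the kernel $L$.

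The unstable indices contribute a nonnegative amount to ASE, and at least $-\sum_{\rm unstable}e_i^2$ to $n\,\mathrm{RSS}(h)-\sum e_i^2$. That sum has mean at most $Cne^{-cN}$. The sum of $Ne^{-cN}$ over blocks tends to zero, so Markov's inequality makes it $o_p(n/N)$ uniformly. Finally, with probability tending to one no index is unstable in any block with $N\ge c\log^2n$. $\square$

## 2. Proof of Theorem 2

Put $\eta=n^{1/d}h$. When an index $i$ is fixed, write $t_j=n^{1/d}(X_j-X_i)$.

For a set $J$ of $D$ points, let $\Phi_J$ be the matrix with rows $\phi(\cdot)^T$ evaluated at those points, and let $\Delta_J=\det\Phi_J$. When $\Delta_J\ne0$, let $\ell_j$, $j\in J$, be the weights that give the value at the origin of the interpolating polynomial.

We use two standard properties of weighted least squares. First, the weights $W_{ij}$ minimize $\sum_jw_j^2/K(u_{ij})$ among all weights that reproduce polynomials of degree $p$. Second, by the Cauchy–Binet formula, the fit is a convex combination of the interpolants through the sets $J$. The coefficients are $\pi_J\propto\Delta_J^2\prod_{j\in J}K(u_{ij})$; see Wu (1986).

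Define the *local model* as follows. Draw $X$ from $f$, and then a Poisson process of intensity $f(X)$ on $\mathbb R^d$, with a point added at the origin. Attach to each point $t$ the response $m(X)+\sigma\{Z(t/\vartheta)+\tau^{1/2}\zeta_t\}$. The next lemma uses the familiar method of local Poisson approximation (Penrose & Yukich, 2003).

**Lemma B.** *Let $\xi_i\ge0$ be a fixed function of $X_i$ and of the points $t_j$ and their responses in a bounded window, continuous in the responses. Alternatively, let $\xi_i$ be the squared residual for a fixed $\eta$ and a kernel of unbounded support. Let $\xi$ be the same quantity in the local model. Then $n^{-1}\sum_i\min(\xi_i,A)\to E\min(\xi,A)$ in probability for every $A$.*

*Proof.* The pairs consisting of $X_i$ and its windowed configuration, for $i=1,2$, converge jointly in total variation to two independent copies from the local model. The covariances between errors in the two windows tend to zero, and $m$ is continuous. Hence $(\xi_1,\xi_2)$ converges in law to two independent copies of $\xi$.

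The residual is a continuous function of $Y_i$, $\sum_j K\phi Y_j$ and $\sum_j K\phi\phi^T$ wherever the last is invertible, which it almost surely is in the limit. Points outside a large window contribute little to these sums in mean, uniformly in $n$. So the same convergence holds for residuals. By exchangeability, the average has a convergent mean and a variance tending to zero. $\square$

### Proof of part (i)

For compactly supported $K$, Lemma B shows that a positive fraction of the points have no neighbour within the support for any $nh^d\le N_0$. Then $\mathrm{RSS}=\infty$. We therefore assume (b) or (c) of Condition T and consider all $\eta\le\eta_0$, where $\eta_0\ge1$ is fixed.

*Step 1: nearly singular configurations.* For small dyadic $\delta$ we construct sets $A_\delta$ of $D$-tuples in the shell $1/4\le\|z\|\le1$. They will be disjoint as unordered configurations, with $\|\Phi^{-1}\|\le\delta^{-C}$ on $A_\delta$. Let $e(t)$ denote the error at $t$ in the local model, and put

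$$V_\delta=\int_{A_\delta}\operatorname{var}\Big\{e(0)-\sum_j\ell_je(z_j)\Big\}\,dz .$$

We will show that

$$\sum_\delta V_\delta\exp[-c\{\log(1/\delta)\}^{d/b}]=\infty\quad\text{for every }c>0. \tag{S5}$$

Let $d\ge2$. Choose $z_1,\dots,z_{D-1}$ in the open shell and put $q(z)=\Delta(z_1,\dots,z_{D-1},z)$. For a generic choice, $q(0)\ne0$ and $\partial_1q(z_1)\ne0$. Indeed, each quantity is a nonzero polynomial in the chosen points, because any independent functionals on the polynomials can be completed to a basis by point evaluations.

Near $z_1$ the zero set of $q$ is a smooth hypersurface of dimension $d-1\ge1$. It therefore contains a regular point $z_D$ distinct from the others. Let $A_\delta$ be the part of a small neighbourhood of $(z_1,\dots,z_D)$ on which $\delta<|\Delta|\le2\delta$. Its volume is at least $c\delta$, and on it $\|\Phi^{-1}\|\le C/\delta$ and $|\ell_D|\ge c/\delta$.

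Since $g>0$ on an open set, the errors at distinct points have a nonsingular covariance matrix. Its smallest eigenvalue is bounded below on our neighbourhood. Thus $V_\delta\ge c/\delta$, and (S5) follows from $b>d$.

Let $d=1$, so that $D=p+1$. Take

$$A_\delta=\{(z_0,\dots,z_p):1/4\le z_0\le1/2,\ \delta<z_j-z_{j-1}\le2\delta\ \ (1\le j\le p)\}.$$

Here $\ell_j=\prod_{k\ne j}z_k/(z_k-z_j)$, so $|\ell_j|\asymp\delta^{-p}$ and $|\partial\ell_j/\partial z_p|\le C\delta^{-p-1}$. Also $\|\Phi^{-1}\|\le C\delta^{-p}$. Expand the square and integrate the cross term by parts in $z_p$, to get

$$\int\Big|1-\sum_j\ell_je^{i\omega z_j}\Big|^2dz_p\ge c\delta^{1-2p}-C\delta^{-2p}/|\omega| .$$

The remaining coordinates have volume of order $\delta^{p-1}$. The spectral representation of $Z$ therefore gives

$$V_\delta\ge c\,\delta^{-p}\Big\{\tau+\int_{C\vartheta/\delta}^\infty g(\omega)\,d\omega\Big\}.$$

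If $\tau>0$, (S5) follows from $b>1$. Otherwise, interchange sum and integral, and for each large $\omega$ keep only the smallest $\delta\ge C\vartheta/\omega$. Then (S5) follows from (2).

*Step 2: the fit is almost the interpolant.* Let $s_\delta=C_1\{\log(1/\delta)\}^{1/b}\ge1$. Let $E_{i\delta}$ be the event that exactly $D$ other points have $\|t_j\|\le s_\delta$, and that they form a configuration $J$ in $A_\delta$. For fixed $i$ these events are disjoint.

On $E_{i\delta}$, let $\beta^0$ be the coefficient vector of the interpolant through $J$, in the basis $\phi(t)$. With $K_j=K(t_j/\eta)$ and $\phi_j=\phi(t_j)$, the fitted coefficient vector satisfies

$$\hat\beta-\beta^0=\Big(\sum_jK_j\phi_j\phi_j^T\Big)^{-1}\sum_{\|t_j\|>s_\delta}K_j\phi_j(Y_j-\phi_j^T\beta^0).$$

The inverse matrix has norm at most $\|\Phi_J^{-1}\|^2/\min_{k\in J}K_k$. For $\|t_j\|>1$ and all $\eta\le\eta_0$,

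$$K_j/\min_{k\in J}K_k\le(4\|t_j\|)^a\exp\{-(\|t_j\|^b-1)/\eta_0^b\}.$$

Consequently $|\hat m(X_i)-\sum_J\ell_jY_j|$ is bounded, for all $\eta\le\eta_0$, by

$$U_{i\delta}=C\delta^{-C}\sum_{\|t_j\|>s_\delta}\|t_j\|^{a+2p}e^{-\|t_j\|^b/\eta_0^b}\Big(|Y_j|+\max_{k\in J}|Y_k|\Big).$$

The points $t_j$ have bounded intensity, and the responses have bounded conditional second moments. Hence

$$E(U_{i\delta}^2;E_{i\delta})\le C\delta^{-C}\exp(-s_\delta^b/\eta_0^b)\le C\delta$$

when $C_1$ is large enough.

*Step 3: conclusion.* For a finite set $F$ of values of $\delta$, put $\xi_i=\sum_{\delta\in F}1_{E_{i\delta}}(Y_i-\sum_J\ell_jY_j)^2$. Then

$$\inf_{\eta\le\eta_0}\mathrm{RSS}\ge\frac1{2n}\sum_i\xi_i-\frac1n\sum_i\sum_{\delta\in F}1_{E_{i\delta}}U_{i\delta}^2 .$$

The mean of the subtracted term is bounded uniformly in $F$ and $n$. In the local model,

$$E\xi\ge c\sum_{\delta\in F}V_\delta\exp(-Cs_\delta^d),$$

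which can be made arbitrarily large by (S5). Lemma B and Markov's inequality complete the proof. $\square$

### Proof of part (ii)

If Condition T fails, we are in one of two cases.

- Case 1: $b\le d$.
- Case 2: $d=1$, $b>1$, $\tau=0$, and the integral in (2) is finite for some $c=c_*$.

Fix $i$, drop it from the notation, and write $\hat e$ for the residual. The value $N=\eta^d\ge1$ will be a large constant. In this proof, constants do not depend on $N$ unless they carry it as a subscript, and they do not depend on $\vartheta$.

*Step 1: a radius at which the fit is controlled.* For $s=1,2,4,\dots$ with $hs\le1$, apply (S1) at scale $hs$. Inside the resulting ball, choose $D$ balls of radius $chs$ such that any set $J_0$ with one point from each has, in the coordinates $u$,

$$|\Delta_{J_0}|\ge c,\qquad |\ell_j|\le C,\qquad cs\le\|u_j\|\le s .$$

Let $\Gamma$ be the least $s$ for which all $D$ balls are occupied, or infinity if there is none. Some ball at level $s$ is empty with probability at most $De^{-cNs^d}$, and this remains true after deleting $D$ observations. In particular, with probability tending to one $\Gamma$ is finite for every $i$.

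Comparing $W$ with the interpolation weights on $J_0$ gives

$$\sum_j\frac{W_j^2}{K(u_j)}\le Ce^{\Gamma^b},\qquad \Lambda^2\le Ce^{\Gamma^b}M, \tag{S6}$$

where $\Lambda=\sum_j|W_j|(1+\|u_j\|)$ and $M=\sum_jK(u_j)(1+\|u_j\|)^2$. All moments of $M$ are bounded uniformly in $n$.

*Step 2: large radii are negligible.* We claim that, for all sufficiently large $N$,

$$\lim_{s\to\infty}\ \sup_n\ \sup_{\vartheta\ge\eta}E(\hat e^2;\,s<\Gamma<\infty)=0. \tag{S7}$$

In Case 1, the conditional mean of $\hat e^2$ is at most $C(1+\Lambda)^2$. By (S6) and the Cauchy–Schwarz inequality, $E(\hat e^2;\Gamma=s)\le C_N\exp(s^b-cNs^d)$. This is summable in $s$ for large $N$.

In Case 2, let $|J|=\max_{j\in J}|u_j|$. Comparing $\pi_J$ with $\pi_{J_0}\le1$ gives $\pi_J\le C\exp(D\Gamma^b-|J|^b/2)$. Together with $\pi_J\le1$, this yields $\pi_J\le C\exp\{-c(|J|/\Gamma)^b\}$.

If $\Gamma=s\ge2$, the points outside $J$ leave a ball at level $s/2$ empty. Integrating over the positions of $J$, we obtain for any symmetric $F\ge0$

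$$E\Big\{\sum_J\pi_JF(u_J);\,\Gamma=s\Big\}\le C_Ne^{-cNs}\int_{\mathbb R^D}e^{-c(\|u\|_\infty/s)^b}F(u)\,du. \tag{S8}$$

The bound also holds for $s=1$, after enlarging $C_N$. Interpolating $m$ through $J$ has error at most $Ch^r|J|^r$. So by Jensen's inequality and (S8), the squared bias satisfies (S7).

The conditional variance of $\hat e$ is $\sigma^2\int|T(\eta\omega/\vartheta)|^2g(\omega)\,d\omega$, where

$$T(\omega)=1-\sum_jW_je^{i\omega u_j}=\sum_J\pi_JT_J(\omega)$$

and $T_J(\omega)$ is the error at the origin of interpolating $e^{i\omega u}$ through $J$.

For nodes $v_0<\dots<v_k$, the divided difference of $e^{i\omega u}$ has modulus at most

$$2^k\prod_{l=1}^k\min\{|\omega|,(v_l-v_{l-1})^{-1}\}.$$

If $v_k-v_0\le1/|\omega|$, this follows from the derivative bound $|\omega|^k/k!$. Otherwise it follows by induction from the recursion for divided differences.

Since $\int_0^\infty\min(|\omega|,1/v)^2dv=2|\omega|$, Newton's interpolation formula gives $\int_{[-y,y]^D}|T_J(\omega)|^2du\le Cy^C(1+|\omega|)^p$ for $y\ge1$. By Jensen's inequality and (S8),

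$$E\{|T(\omega)|^2;\,\Gamma=s\}\le C_Ns^Ce^{-cNs}(1+|\omega|)^p. \tag{S9}$$

On the other hand, (S6) gives $E\{|T(\omega)|^2;\Gamma\le s\}\le C_Ne^{s^b}$. Use this bound up to $s=\{(p/2)\log(1+|\omega|)\}^{1/b}$ and (S9) beyond it. For $N$ large, and because $b>1$,

$$E\{|T(\omega)|^2;\,\Gamma<\infty\}\le C_NH(\omega),\qquad H(\omega)=(1+|\omega|)^p\exp[-c_*\{\log(1+|\omega|)\}^{1/b}].$$

The function $H$ is positive, continuous and eventually increasing in $|\omega|$. Hence $H(\eta\omega/\vartheta)\le CH(\omega)$ for $\vartheta\ge\eta$. Moreover $\int Hg<\infty$. The contribution of the variance to (S7) is therefore at most

$$C_N\int\min\{H(\omega),\epsilon_s(1+|\omega|)^p\}\,g(\omega)\,d\omega,$$

where $\epsilon_s\to0$ by (S9). Dominated convergence proves (S7).

*Step 3: the limit is below $\sigma^2$.* On $\{\Gamma\le s\}$ the residual has a bounded fourth moment, by (S6). With (S7), this makes $\hat e^21_{\{\Gamma<\infty\}}$ uniformly integrable. By Lemma B, RSS converges in probability to $\lim_nE(\hat e^2;\Gamma<\infty)$.

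In Case 1, $\sum_jW_j^2\le C/N$ if the index is stable, and $\sum_jW_j^2\le Ce^{\Gamma^b}$ always. Also $E(e^{2\Gamma^b};\Gamma<\infty)\le C$ for large $N$. Lemma A and the Cauchy–Schwarz inequality give $E(\sum_jW_j^2;\Gamma<\infty)\le C/N$. So in both cases the nugget contributes at most $\sigma^2\tau(1+C/N)$. Fix $N$ so large that this is below $\sigma^2$ and (S7) holds.

For each $\epsilon>0$, continuity of $\rho$ gives $\{2\rho(0)-2\rho(t)\}^{1/2}\le\epsilon+C_\epsilon\|t\|$. Since $\sum_jW_j=1$, the part of $\hat e$ due to $Z$ has conditional standard deviation at most $\sigma(\epsilon+C_\epsilon\eta/\vartheta)\Lambda$. The bias is at most $Ch\Lambda$. The limit of RSS is therefore at most

$$\sigma^2\tau(1+C/N)+C_{N,s}(\epsilon+C_\epsilon\eta/\vartheta)^2+\sup_nE(\hat e^2;\,s<\Gamma<\infty).$$

Choose $s$ large, then $\epsilon$ small, and then $\vartheta_0\ge\eta$ large. The sum is below $\sigma^2$ for all $\vartheta>\vartheta_0$. $\square$

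### Proof of part (iii)

For the kernel $L$, the weights that put unit mass on $X_i$ reproduce polynomials. Hence $\sum_jW_{ij}^2/L(u_{ij})\le1/L(0)$. For all $\eta\le\eta_0$, the Cauchy–Schwarz inequality gives

$$\{\tilde m(X_i)-Y_i\}^2\le U_i^2=\sum_{j\ne i}\frac{L(t_j/\eta_0)}{L(0)}(Y_j-Y_i)^2 .$$

Let $E_i$ be the event that no other point has $\|t_j\|\le s$. Its probability converges to some $P_s>0$, and

$$\inf_{\eta\le\eta_0}\mathrm{ASE}\ge\frac1n\sum_i1_{E_i}(e_i^2/2-U_i^2).$$

By Lemma B and uniform integrability, $n^{-1}\sum_i1_{E_i}e_i^2\to\sigma^2P_s$ in probability. Given $E_i$, the other points have bounded intensity and lie beyond distance $s$. Thus $\limsup_nE(U_i^2\mid E_i)\to0$ as $s\to\infty$.

Given $\epsilon>0$, Markov's inequality now shows that, for a large enough fixed $s$, the infimum exceeds $\sigma^2P_s/4$ with limiting probability at least $1-\epsilon$. $\square$
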